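# Cross-Validation for Categorical Regressors: When Does Smoothing Dominate the Cell Means?

Claude

*Autonomous unpublished manuscript*

This paper studies when kernel regression on unordered categorical regressors, with one bandwidth per regressor chosen by leave-one-out cross-validation, has smaller risk than the cell means at every regression function. In balanced designs, it does so as soon as each cell holds four observations and the number of cells $J$ exceeds a constant that depends only on the tails and heterogeneity of the errors. The result holds in finite samples, for any number of regressors and without normality. Four is the exact threshold: with two or three observations per cell, cross-validation can lose a fixed percentage in arbitrarily large tables. In unbalanced designs, dominance can fail however slight the imbalance, but with enough observations per cell the worst relative loss is of exact order $J^{-3}$. A small penalty added to the criterion restores dominance. The positive results rest on an oracle inequality for the risk reduction, which remains informative when the attainable reduction is arbitrarily close to zero.

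## 1. Introduction

With categorical regressors, the conditional mean can always be estimated without bias by averaging within cells. The standard nonparametric alternative smooths across cells with the product kernel of Aitchison and Aitken (1976) and selects the bandwidths by least squares cross-validation (Racine and Li, 2004; Ouyang et al., 2009). A user who switches to it would like to know that the switch cannot increase the risk, whatever the regression function is.

Heiler and Mareckova (2019) put this question into the language of shrinkage. They embed discrete kernels in a larger class, pairwise cross-smoothing (PCS), and show that the unrestricted plug-in PCS estimator asymptotically dominates the cell means when there are at least four cells. A kernel-type smoother with plug-in bandwidths also appears to dominate in their simulations, but their proof relies on the closed form of PCS. The cross-validated product kernel has no closed form. Its criterion is nonconvex, and the selected bandwidths can jump as the data move.

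We obtain three results for this estimator.

1. In all sufficiently large balanced designs with at least four observations per cell, it strictly dominates the cell means (Theorem 4.1 and Corollary 4.1). As the number and size of the cells grow, it captures the entire risk reduction of the best bandwidths, uniformly over all regression functions.
2. With two or three observations per cell, dominance fails in arbitrarily large balanced designs (Theorem 4.2).
3. Imbalance can destroy dominance, but only by a relative amount of order $J^{-3}$. This order is attained, and an explicit modification of the criterion removes the loss (Theorems 5.1 and 5.2).

The existing theory for discrete kernels fixes the regression function and lets the sample size grow. Hall et al. (2007) and Ouyang et al. (2009) describe how cross-validation treats relevant and irrelevant regressors. If all regressors are discrete and relevant, the kernel estimator and the cell means agree to first order, so this theory does not rank them. Kiefer and Racine (2009) give a Bayesian interpretation of the bandwidths.

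A second literature compares selected smoothers with the best fixed one. It includes asymptotic optimality results (Li, 1987; Andrews, 1991), risk approximations for multi-way layouts (Beran, 2005), and oracle inequalities (Kneip, 1994; Bellec and Zhang, 2021). Tibshirani and Rosset (2019) study the excess optimism caused by tuning. A remainder of the size of a single error variance is already too large for our purpose, since the best possible improvement over the cell means tends to zero as the regressors become strong.

The closest dominance results concern problems with more structure. For a single balanced factor, cross-validation produces a Stein-type rule (Stone, 1974; see also Li, 1985). Mallows averaging of nested models, a convex problem, dominates least squares under conditions on the model dimensions (Hansen, 2014; Zhang et al., 2016). We know of no earlier dominance result for cross-validated product kernels with several bandwidths.

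Section 2 defines the model and the estimators. Section 3 bounds the cost of selecting the bandwidths. Sections 4 and 5 treat balanced and unbalanced designs, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Cross-Validated Kernel Smoothing

### 2.1. The Model

There are $r$ unordered regressors with $c_1,\dots,c_r\ge2$ levels. They define $J=\prod_sc_s$ cells $x=(x_1,\dots,x_r)$. We condition on the cell counts $n_x\ge2$ and observe
$$Y_{xi}=\mu_x+\varepsilon_{xi},\qquad i=1,\dots,n_x,$$
where $\mu\in\mathbb R^J$ is unrestricted. Let $m=\min_xn_x$ and $\kappa=\max_xn_x/m$. The design is *balanced* if $\kappa=1$. The following assumption is maintained throughout.

**Assumption 1** *The errors are independent, centered and identically distributed within cells, with variances $\sigma_x^2$. For some $\sigma>0$ and $K\ge1$,*
$$\sigma_x\ge\sigma,\qquad E\exp\{\varepsilon_{xi}^2/(K\sigma)^2\}\le2 .$$
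*Moreover, either all errors are symmetric, or the design is balanced and all errors have the same distribution.*

The estimators use neither $\sigma$ nor $K$. Write $\langle f,g\rangle=\sum_xn_xf_xg_x$, with norm $\|\cdot\|$. The risk of an estimator $\tilde\mu$ is $E\|\tilde\mu-\mu\|^2$. Under homoskedasticity this is, up to scale, the finite-sample counterpart of the risk in Heiler and Mareckova (2019). The vector $\bar Y$ of cell means has risk $R_0=\sum_x\sigma_x^2$.

### 2.2. The Estimators

For $\lambda\in[0,1]^r$, the kernel estimator is
$$\hat\mu_x=\frac{\sum_zW_\lambda(x,z)n_z\bar Y_z}{\sum_zW_\lambda(x,z)n_z},\qquad W_\lambda(x,z)=\prod_{s:\,x_s\ne z_s}\lambda_s .$$
We use the one-to-one reparameterization $t_s=c_s\lambda_s/\{1+(c_s-1)\lambda_s\}\in[0,1]$. Let $P_s$ take the unweighted average over regressor $s$, and let $Q_s=I-P_s$. Then $W_\lambda$ is proportional to $G_t=\prod_s(I-t_sQ_s)$. With $n=(n_x)$, and with products and ratios of vectors taken cell by cell,
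$$\hat\mu(t)=\frac{G_t(n\bar Y)}{G_tn}=\bar Y-B_t\bar Y, \tag{2.1}$$
which defines the matrix $B_t$. The choice $t=0$ gives the cell means, and $t_s=1$ removes regressor $s$.

The cross-validation criterion is
$$CV(t)=\sum_x\sum_{i=1}^{n_x}\{Y_{xi}-\hat\mu_x^{(-xi)}(t)\}^2,$$
where $\hat\mu^{(-xi)}$ omits the observation $Y_{xi}$. Let $\hat t$ be any measurable global minimizer over $[0,1]^r$, and let $R_{CV}$ be the risk of $\hat\mu(\hat t)$. For unbalanced designs we also introduce the *stabilized* criterion
$$SCV(t)=CV(t)+\frac1J\sum_{s=1}^rt_s^2\|Q_s\bar Y\|^2, \tag{2.2}$$
and denote the resulting risk by $R_{SCV}$.

## 3. Oracle Risk and the Cost of Selection

Let $R(t)$ and $\overline{CV}(t)$ be the risk and the expected criterion at a fixed bandwidth. Define the *oracle gain* and the excess expected criterion by
$$\Gamma=R_0-\min_tR(t),\qquad \mathcal E(t)=\overline{CV}(t)-\min_{t'}\overline{CV}(t').$$
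Put $\Lambda=2Kr$ for balanced designs and $\Lambda=K(2\kappa)^r$ otherwise. The letter $C$ denotes absolute constants.

**Proposition 3.1** *For every $\mu$,*
$$\Lambda^{-C}\le\Gamma\cdot\frac{\min_s\|Q_s\mu\|^2+J\sigma^2}{J^2\sigma^4}\le\Lambda^C .$$

The oracle gain is thus always positive, and its size is governed by the weakest regressor. By contrast, the gain of plug-in PCS vanishes when a single pair of cells is far apart (Heiler and Mareckova, 2019, Theorem 4.1).

The next result controls both the error in minimizing $\overline{CV}$ and the effect of using the data twice. In it, $ER(\hat t)$ is the mean of the fixed-bandwidth risk function evaluated at $\hat t$.

**Proposition 3.2** *Let $\eta=\Lambda^CJ^{-1/2}$ with $C$ sufficiently large. For every $\mu$,*
$$E\,\mathcal E(\hat t)\le\eta\Gamma, \tag{3.1}$$
$$|R_{CV}-ER(\hat t)|\le\eta\Gamma+\eta\sigma^{1/2}\Gamma^{3/4}. \tag{3.2}$$
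*The last term can be omitted if the design is balanced or if $r=1$. For the minimizer of (2.2), both bounds hold in every design, with $R_{SCV}$ in place of $R_{CV}$ and without the last term.*

The difficulty lies in (3.2). The loss contains a noise term of order $\sigma\sqrt\Gamma$, which swamps the gain when $\Gamma$ is small. We show that its expectation nearly cancels. To do so, we compare $\hat t$ with the minimizer of a convex criterion that depends on the data only through the within-cell variances. The comparison needs neither continuity of $\hat t$ nor normal errors.

## 4. Risk in Balanced Designs

Omitting an observation inflates the variance of its cell mean by the factor $m/(m-1)$. For bounded $m$, the expected criterion and the risk can therefore have different minimizers, however large the table is. The following deterministic inequality shows that four observations per cell suffice to preserve a gain.

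**Lemma 4.1** *Let the design be balanced with $m\ge4$, and set $a_m=\max\{1/2500,\ 1-8/(m-1)\}$. For all $\mu$ and $t$,*
$$R(t)\le R_0-a_m\Gamma+7\,\mathcal E(t).$$

Combining this with Proposition 3.2 gives the main result.

**Theorem 4.1** *Let the design be balanced with $m\ge4$. For every $\mu\in\mathbb R^J$,*
$$R_0-R_{CV}\ \ge\ \Big(a_m-\frac{(2Kr)^C}{\sqrt J}\Big)\Gamma .$$

Since $r\le\log_2J$, the remainder tends to zero as $J$ grows, whether through more levels or more regressors.

**Corollary 4.1** *There is a number $J_0$, depending only on $K$, such that in every balanced design with $m\ge4$ and $J\ge J_0$,*
$$R_{CV}<R_0\qquad\text{for all }\mu\in\mathbb R^J .$$

For normal homoskedastic errors, this covers all but finitely many table formats. The gain can be large. Smoothing only regressor $s$ shows that
$$\Gamma\ge\frac{(q_sR_0)^2}{\|Q_s\mu\|^2+q_sR_0},\qquad q_s=1-\frac1{c_s}.$$
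One irrelevant regressor therefore gives $\Gamma\ge R_0/2$, however strong the others are.

Some condition on $J$ is necessary. For $r=1$ and normal homoskedastic errors, $\hat\mu(\hat t)$ is a positive-part James–Stein rule that shrinks toward the grand mean. With $m\ge4$ it dominates for $J\ge6$ (Baranchik, 1970), and it cannot dominate for $J\le3$ (Stein, 1956). The condition on $m$ is sharp.

**Theorem 4.2** *Let the errors be standard normal. For each $m\in\{2,3\}$ there are balanced designs with $J\to\infty$, and regression functions, along which $\liminf R_{CV}/R_0>1$. For $m=2$, one can achieve $\liminf R_{CV}/R_0\ge4/3$.*

In both examples the regression function contains a high-order interaction of binary regressors, which cross-validation smooths away.

## 5. Risk in Unbalanced Designs

**Theorem 5.1** *There is a constant $C_1$, depending only on upper bounds for $r$, $\kappa$ and $K$, such that for every $\mu$,*
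$$|R_0-R_{SCV}-\Gamma|\le C_1\big(J^{-1/2}+m^{-1}\big)\Gamma,$$
$$|R_0-R_{CV}-\Gamma|\le C_1\big(J^{-1/2}+m^{-1}\big)\Gamma+C_1J^{-1/2}\sigma^{1/2}\Gamma^{3/4}.$$
*For $r=1$ the last term can be omitted.*

**Corollary 5.1** *Suppose that $C_1(J^{-1/2}+m^{-1})\le1/2$. Then $R_{SCV}<R_0$ for all $\mu$. Ordinary cross-validation satisfies $R_{CV}<R_0$ whenever $\Gamma>16C_1^4\sigma^2J^{-2}$, and*
$$\sup_\mu R_{CV}/R_0\le1+8C_1^4J^{-3}.$$

The extra term for ordinary cross-validation cannot be removed or reduced in order.

**Theorem 5.2** *Fix distinct integers $m_+,m_-\ge2$. Consider a $c\times c$ table, with $c$ a multiple of four and the levels split into two halves. Cell $(i,j)$ holds $m_+$ observations if $i$ and $j$ belong to the same half, and $m_-$ otherwise. Let the errors be standard normal.*

*There is a constant $C_2$, depending only on $m_+$ and $m_-$, with the following property. For each $T\ge C_2J^2$, some $\mu$ satisfies*
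$$C_2^{-1}\le\frac{\Gamma T^2}{J^2}\le C_2\qquad\text{and}\qquad R_{CV}-R_0\ge C_2^{-1}J^{-1/2}\Gamma^{3/4}.$$

Taking $T=C_2J^2$ gives a relative loss of order $J^{-3}$, which matches Corollary 5.1. Dominance fails even when the counts are 1000 and 1001.

In this example, smoothing rows and smoothing columns produce almost the same bias, so noise decides between them. Under imbalance, the deciding noise is correlated with the estimation error along the difference of the two biases. In balanced designs the smoothers are symmetric and commute, which makes this effect negligible. The penalty in (2.2) works by breaking the near tie.

## 6. Concluding Remarks

In large balanced tables, the cross-validated kernel estimator has the uniform guarantee usually associated with purpose-built shrinkage rules, and four is the smallest cell size for which this is always true. Under imbalance the guarantee holds up to a relative error of order $J^{-3}$, and exactly after stabilization.

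The constants have not been optimized, and the value of $J_0$ implied by the proof is very large. The classification of small tables remains open. For unbalanced designs we assume symmetric errors, and the constants grow exponentially with $r$. Ordered kernels, continuous regressors and cells with fewer than two observations are not covered.

## A. Appendix

### A.1. Notation and Auxiliary Results

By scale equivariance, take $\sigma=1$. Let $Z=\bar Y-\mu$, let $\hat\sigma_x^2$ be the unbiased sample variance in cell $x$, and write $|h|=\sum_s|h_s|$ for $h\in\mathbb R^r$. Define
$$\theta_s^2=\|Q_s\mu\|^2+J,\qquad \ell=\frac J{\min_s\theta_s^2}\le1,\qquad \nu(t)=\frac{\sum_st_s\theta_s}{\sqrt{J\ell}} .$$
These definitions give $|t|\le\nu(t)\ell$.

We write $U\lesssim V$ if $U\le\xi V$ for a random variable $\xi\ge0$ that does not depend on $t$ and satisfies $(E\xi^q)^{1/q}\le C_q\Lambda^C$ for every $q\ge1$. Here $C_q$ depends only on $q$. Sums and products of such multipliers are of the same kind. For nonrandom quantities the relation means $U\le\Lambda^CV$. Two-sided bounds are denoted by $\asymp$.

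A term is $O_*(V)$ if its absolute value is $\lesssim\{1+\nu(t)\}^CV$ simultaneously for all $t\in[0,1]^r$. Note that $r,\kappa,K\le\Lambda$, that $\|Z\|^2+\sum_x\hat\sigma_x^2\lesssim J$, and that $\|Q_s\bar Y\|\lesssim\theta_s$.

**Lemma A.1** *We have $B_t=\sum_st_sM_s(t)Q_s$, where $M_s(t)$ and its first and second partial derivatives have operator norm at most $C\kappa^4$. Put*
$$D_s=M_s(0)Q_s,\qquad L_h=\sum_sh_sD_s,\qquad N_t(f)=\sum_st_s\|Q_sf\| .$$
*Then $D_sf=\{fP_sn-P_s(nf)\}/n$ and $(D_s)_{xx}\ge1/(2\kappa)$. For all $f$ and $t$,*
$$\|B_tf\|\asymp\|L_tf\|\asymp N_t(f),\qquad\|(B_t-L_t)f\|\lesssim|t|N_t(f). \tag{A.1}$$

**Proof:** Identify $f$ with multiplication by $f$, and write $[f,G]=fG-Gf$. By (2.1), $B_tf=[f,G_t]n/G_tn$. Let $G_{<s}$ and $G_{>s}$ be the products of the factors of $G_t$ before and after the $s$-th. Multiplication by $P_sf$ commutes with $P_s$, so the product rule for commutators gives
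$$[f,G_t]=\sum_st_sG_{<s}[Q_sf,P_s]G_{>s}.$$
Thus we may take
$$M_s(t)g=\frac{G_{<s}\{g\,P_sG_{>s}n-P_s(g\,G_{>s}n)\}}{G_tn}.$$
This expression is unchanged if $n$ is rescaled to have entries in $[1,\kappa]$, and we do so for the rest of this proof.

Each factor of $G_t$ is a contraction in the Euclidean norm $|\cdot|_2$ and in the maximum norm. Its derivative $-Q_s$ has norm at most two in both, and $G_tn\ge1$. This gives the bounds on $M_s$, and hence all upper bounds in (A.1). The formula for $D_s$ follows by setting $t=0$, and it gives $(D_s)_{xx}\ge(1-1/c_s)/\kappa$.

For the lower bounds, let $\mathcal V_S$ be the range of $\prod_{s\in S}Q_s\prod_{s\notin S}P_s$. On this space, $I-G_t$ has eigenvalue
$$b_S(t)=1-\prod_{s\in S}(1-t_s)\ge\max_{s\in S}t_s .$$
In a balanced design $B_t=I-G_t$. Hence $t_s\|Q_sf\|\le\|B_tf\|$ and $N_t(f)\le r\|B_tf\|$.

In general, order the regressors so that $t_1\ge\dots\ge t_r$. Fix $j$, and set $f_j=P_1\cdots P_jf$ and $g=f-f_j$. The components of $g$ lie in spaces $\mathcal V_S$ with $S$ meeting $\{1,\dots,j\}$. Therefore
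$$t_j|g|_2^2\le g'(I-G_t)g\le\frac12\sum_{x,z}n_xn_zG_t(x,z)(g_x-g_z)^2=\sum_xn_x(G_tn)_xg_x(B_tg)_x\le\kappa^2|g|_2|B_tg|_2 .$$
Since $Q_jf=Q_jg$ and $Q_sf_j=0$ for $s\le j$, it follows that
$$t_j|Q_jf|_2\le\kappa^2\big(|B_tf|_2+|B_tf_j|_2\big)\le\kappa^2|B_tf|_2+C\kappa^C\sum_{s>j}t_s|Q_sf|_2 .$$
Backward induction on $j$ yields $N_t(f)\le(2\kappa)^{Cr}\|B_tf\|$. The lower bound for $L_t$ follows by replacing $t$ with $ut$, dividing by $u$, and letting $u\downarrow0$. ∎

The leave-one-out residual in cell $x$ is the ordinary residual divided by $1-\{1-(B_t)_{xx}\}/n_x$. Hence $F(t)=CV(t)-CV(0)$ satisfies
$$F(t)=\sum_x\omega_x(t)n_x(B_t\bar Y)_x^2-\sum_x\varphi_x(t)\hat\sigma_x^2, \tag{A.2}$$
where
$$\omega_x(t)=\frac{n_x^2}{\{n_x-1+(B_t)_{xx}\}^2},\qquad\varphi_x(t)=(n_x-1)\{\omega_x(0)-\omega_x(t)\}.$$
As $0\le(B_t)_{xx}\le1$, we have $1\le\omega_x\le4$ and $0\le\varphi_x\le8(B_t)_{xx}\lesssim|t|$. The first two derivatives of $\omega_x$ and $\varphi_x$ are $\lesssim1$. Similarly, $\Delta(t)=R(t)-R_0$ satisfies
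$$\Delta(t)=E\|B_t\bar Y\|^2-2\sum_x(B_t)_{xx}\sigma_x^2 . \tag{A.3}$$
Let $\bar F(t)=EF(t)$ and $\langle f,g\rangle_\omega=\sum_x\omega_x(0)n_xf_xg_x$. Define the convex criterion
$$F_0(t)=\|L_t\mu\|_\omega^2-2\sum_x\omega_x(0)(L_t)_{xx}\hat\sigma_x^2 .$$

**Lemma A.2** *If a possibly random $t\in[0,1]^r$ makes one of $F,\bar F,F_0,\Delta$ nonpositive, then $\nu(t)\lesssim1$.*

**Proof:** For $\bar F$, $\Delta$ and $F_0$, the definitions give $\|B_t\mu\|^2\lesssim J|t|$ or $\|L_t\mu\|^2\lesssim J|t|$. For $F$ they give $\|B_t\bar Y\|^2\lesssim J|t|$. Since $\|B_tZ\|^2\lesssim J|t|^2$ and $|t|\le r$, we again obtain $\|B_t\mu\|^2\lesssim J|t|$. In every case, (A.1) yields
$$\nu(t)\sqrt{J\ell}\le N_t(\mu)+|t|\sqrt J\lesssim\sqrt{J|t|}\le\sqrt{J\ell\,\nu(t)} .\qquad∎$$

**Lemma A.3** *Uniformly in $t\in[0,1]^r$,*
$$F(t)=\bar F(t)+O_*(\ell\sqrt J), \tag{A.4}$$
$$\|\hat\mu(t)-\mu\|^2=\|Z\|^2+\Delta(t)-2\langle Z,L_t\mu\rangle+O_*(\ell\sqrt J), \tag{A.5}$$
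$$F(t)=F_0(t)+2\langle L_t\mu,L_tZ\rangle_\omega+O_*(\ell^2J). \tag{A.6}$$

**Proof:** The variables $\sqrt{n_x}Z_x$ are independent with sub-Gaussian norm at most $CK$. The $\hat\sigma_x^2$ are independent with sub-exponential norm $\|\cdot\|_{\psi_1}$ at most $CK^2$. By the Hoeffding, Hanson–Wright and Bernstein inequalities (Vershynin, 2018, Proposition 2.6.1 and Theorems 6.2.1 and 2.8.2), the variables
$$\langle Z,g\rangle,\qquad\langle Z,HZ\rangle-E\langle Z,HZ\rangle,\qquad\sum_xf_x(\hat\sigma_x^2-\sigma_x^2)$$
have $\psi_1$-norms at most $CK\|g\|$, $CK^2\sqrt J\|H\|_{op}$ and $CK^2\sqrt J\max_x|f_x|$, respectively.

We combine these bounds with chaining. If a continuous process on $[0,1]^r$ satisfies $\|X_0\|_{\psi_1}\le A$ and $\|X_t-X_{t'}\|_{\psi_1}\le A\max_s|t_s-t_s'|$, then $\|\sup_t|X_t|\|_{\psi_1}\le CrA$ (van der Vaart and Wellner, 1996, Corollary 2.2.5). Suppose, then, that $g$, $H$ and $f$ are functions of $t$ whose size and Lipschitz constant in the above norms are $\lesssim A$. The suprema of the three processes are $\lesssim A$, $A\sqrt J$ and $A\sqrt J$.

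Apply this to each term in the expansions
$$B_t=\sum_st_sM_s(t)Q_s,\qquad B_t-L_t=\sum_{s,j}t_st_j\int_0^1(\partial_jM_s)(ut)Q_s\,du,\qquad\varphi_x(t)=\sum_jt_j\int_0^1(\partial_j\varphi_x)(ut)\,du .$$
The following bounds result.

- The linear terms $\langle\omega(t)B_t\mu,B_tZ\rangle$, $\langle B_t\mu,B_tZ\rangle$ and $\langle Z,(B_t-L_t)\mu\rangle$ are in absolute value $\lesssim|t|\sum_st_s\theta_s=O_*(\ell\sqrt{J\ell})$.
- The terms $\langle Z,B_tZ\rangle$, $\|B_tZ\|^2$, $\langle\omega(t)B_tZ,B_tZ\rangle$ and $\sum_x\varphi_x(t)\hat\sigma_x^2$ differ from their means by $O_*(\ell\sqrt J)$.

Now (A.4) follows from (A.2), and (A.5) follows from $\hat\mu(t)-\mu=Z-B_t\bar Y$.

For (A.6), insert into (A.2) the estimates
$$\omega_x(t)=\omega_x(0)+O_*(\ell),\qquad\varphi_x(t)=2\omega_x(0)(L_t)_{xx}+O_*(\ell^2),$$
$$\|L_t\bar Y\|=O_*(\sqrt{J\ell}),\qquad\|(B_t-L_t)\bar Y\|=O_*(\ell\sqrt{J\ell}),\qquad\|L_tZ\|^2=O_*(\ell^2J).\qquad∎$$

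### A.2. Proof of Proposition 3.1

A minimizer $t^*$ of $\Delta$ has $\nu(t^*)\lesssim1$ by Lemma A.2. Thus (A.3) gives $\Gamma\lesssim J|t^*|\lesssim J\ell$.

Conversely, let $s$ minimize $\theta_s$, and let $t$ have the single nonzero entry $t_s=u$. Lemma A.1 and $\theta_s^2\ge J$ give $\Delta(t)\le\Lambda^Cu^2\theta_s^2-uJ/\kappa$. Choosing $u=\ell/(2\kappa\Lambda^C)$ gives the matching lower bound. Therefore
$$\Gamma\asymp J\ell .\qquad∎ \tag{A.7}$$

### A.3. Proof of Proposition 3.2

Let $\hat t$ minimize either $CV$ or $SCV$. In both cases $F(\hat t)\le0$, so $\nu(\hat t)\lesssim1$. The same bound holds for a minimizer $\bar t$ of $\bar F$. The penalty in (2.2) is $O_*(\ell)$. Comparing $\hat t$ with $\bar t$ through (A.4) gives $\mathcal E(\hat t)\lesssim\ell\sqrt J$. Together with (A.7), this proves (3.1).

By (A.5), the risk of $\hat\mu(\hat t)$ equals
$$ER(\hat t)-2E\langle Z,L_{\hat t}\mu\rangle+O(\Lambda^C\ell\sqrt J). \tag{A.8}$$
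It remains to bound the middle term.

*A comparison bandwidth.* Let $t^0$ be the minimizer of $F_0$ on $[0,1]^r$ with the smallest Euclidean norm. In the stabilized case, use $F_0(t)+J^{-1}\sum_st_s^2\theta_s^2$ instead. Lemma A.2 gives $\nu(t^0)\lesssim1$. We claim that
$$E\langle Z,L_{t^0}\mu\rangle=0 .$$
For symmetric errors, reversing all signs changes $Z$ to $-Z$ and leaves $t^0$ unchanged. In a balanced design with identically distributed errors, $t^0$ depends on the data only through $\sum_x\hat\sigma_x^2$. By exchangeability of the cells, the conditional mean of $Z$ given this sum is a constant vector. Such a vector is orthogonal to $L_{t^0}\mu=\sum_st_s^0Q_s\mu$. This proves the claim.

Put $h=\hat t-t^0$ and $d=\|L_h\mu\|_\omega$. The vector $L_h\mu$ lies in the fixed space spanned by $D_1\mu,\dots,D_r\mu$. The projection of $Z$ on this space has norm $\lesssim1$, so
$$|\langle Z,L_h\mu\rangle|\lesssim d . \tag{A.9}$$

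*Ordinary cross-validation.* Since $t^0$ minimizes a convex quadratic on a convex set, $F_0(\hat t)-F_0(t^0)\ge d^2$. Also $F(\hat t)\le F(t^0)$. By (A.6),
$$d^2\lesssim\ell^2J+|\langle L_h\mu,L_{\hat t}Z\rangle_\omega|+|\langle L_{t^0}\mu,L_hZ\rangle_\omega| . \tag{A.10}$$
The second term is $\lesssim d\,\ell\sqrt J$ by Cauchy–Schwarz.

In a balanced design the weights are constant, and the matrices $D_s=Q_s$ are symmetric and commute. Hence
$$\langle L_{t^0}\mu,L_hZ\rangle_\omega=\langle L_h\mu,L_{t^0}Z\rangle_\omega .$$
This identity also holds if $r=1$. In these two cases the third term is $\lesssim d\,\ell\sqrt J$ as well, and we conclude that $d\lesssim\ell\sqrt J$.

In general, $|\langle D_s\mu,D_jZ\rangle_\omega|\lesssim\theta_s$, so the third term is $\lesssim|h|\sqrt{J\ell}$. Since $|h|\lesssim\ell$,
$$d\lesssim\ell\sqrt J+\ell^{3/4}J^{1/4}.$$

*Stabilized cross-validation.* The penalty equals
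$$\frac1J\sum_st_s^2\theta_s^2+\frac2J\sum_st_s^2\langle Q_s\mu,Q_sZ\rangle+O_*(\ell^2).$$
Its first term adds $J^{-1}\sum_sh_s^2\theta_s^2\ge|h|^2/(r\ell)$ to the left side of (A.10). Its second term changes by $\lesssim|h|\sqrt{J\ell}$ between $t^0$ and $\hat t$. Therefore
$$d^2+\frac{|h|^2}{r\ell}\lesssim\ell^2J+\Big(d+\frac{|h|}{\sqrt\ell}\Big)\ell\sqrt J,$$
which gives $d\lesssim\ell\sqrt J$.

Finally, (A.7) gives $\ell\sqrt J\asymp J^{-1/2}\Gamma$ and $\ell^{3/4}J^{1/4}\asymp J^{-1/2}\Gamma^{3/4}$. Inserting the bounds on $d$ into (A.9) and (A.8) completes the proof. ∎

### A.4. Proof of Lemma 4.1, Theorem 4.1 and Corollary 4.1

Let $k=m-1$, $q_s=1-1/c_s\ge1/2$ and $b(t)=1-\prod_s(1-t_s)$. The matrices $B_t$ and $B_t^2$ have constant diagonals, equal to
$$\tau(t)=1-\prod_s(1-q_st_s),\qquad w(t)=2\tau(t)-1+\prod_s(1-2q_st_s+q_st_s^2).$$
These are the first two moments of the eigenvalues of $B_t$, which lie in $[0,b(t)]$. Hence $\tau^2\le w\le b\tau$. With $\beta(t)=\|B_t\mu\|^2/R_0$, equations (A.2) and (A.3) become
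$$\delta:=\frac\Delta{R_0}=\beta+w-2\tau,\qquad\Phi:=\frac{k^2\bar F}{m^2R_0}=\frac{\delta-\tau^2/k}{(1+\tau/k)^2}. \tag{A.11}$$

*Step 1: a competing bandwidth.* Fix $t\ne0$, and write $\tau=\tau(t)$ and $p=2\tau-\tau^2$. We construct $t'$ and $\rho\ge0$ such that, with $\tau'=\tau(t')$,
$$b_S(t')\le\rho\,b_S(t)\ \text{ for all }S,\qquad\rho^2p+w(t')\le0.99\,\tau'. \tag{A.12}$$
We will have $\tau'=7\tau/38$ if $\tau\le7/8$, and $\tau'=1/5$ otherwise.

For $0<\gamma<1$, the ratio $b(\gamma t)/b(t)$ is nondecreasing in every coordinate. To see this for $t_1$, let $\pi(\gamma)=\prod_{s>1}(1-\gamma t_s)$. The ratio is
$$\frac{1-\pi(\gamma)+\gamma t_1\pi(\gamma)}{1-\pi(1)+t_1\pi(1)} .$$
It is nondecreasing if $\pi(1)=0$, or if $1/\pi(\gamma)-1\le\gamma\{1/\pi(1)-1\}$. When $\pi(1)>0$, the latter holds because $1/\pi$ is convex and $\pi(0)=1$.

Put $z_s=q_st_s$ and $\tilde t_s=\min(1,2z_s)\ge t_s$. By the monotonicity just shown, $t'=\gamma t$ satisfies the first part of (A.12) with $\rho=b(\gamma\tilde t)/b(\tilde t)$. Since $1-\tilde t_s\le(1-z_s)^2$, we have $b(\tilde t)\ge p$. Since $b$ is increasing and concave along rays, $b(\gamma\tilde t)\le2b(\gamma\tilde t/2)\le2\tau'$. Thus
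$$\rho^2p\le\frac{b(\gamma\tilde t)^2}p\le\frac{4\tau'^2}p,\qquad w(t')\le2\tau'^2 . \tag{A.13}$$

*Case 1: $\tau\le7/8$.* Choose $\gamma$ such that $\tau'=7\tau/38$. By (A.13),
$$\frac{\rho^2p+w(t')}{\tau'}\le\frac7{38}\Big(\frac4{2-\tau}+2\tau\Big)\le\frac{1337}{1368}<0.99 .$$

*Case 2: $\tau>7/8$ and $z_s\ge4/7$ for some $s$.* Here we instead take $\rho=1/(5z_s)$, set $t_s'=\rho t_s$, and set all other entries of $t'$ to zero. Then $\tau'=1/5$, the first part of (A.12) holds, and
$$\rho^2p+w(t')\le\frac{1+z_s}{25z_s^2}\le\frac{77}{400}<0.99\,\tau' .$$

*Case 3: $\tau>7/8$ and all $z_s<4/7$.* Choose $\gamma$ such that $\tau'=1/5$, and put $z_s'=\gamma z_s$. On $[0,4/7]$ we have $-\log(1-z)\le1.5z$, so $\sum_sz_s\ge(\log8)/1.5$. Also $\sum_sz_s'\le\log(5/4)$. Hence $\gamma\le0.161$ and $z_s'\le0.092$.

The numbers $y_s=\gamma z_s'/\{2(1-z_s')^2\}$ therefore sum to at most $0.022$. They satisfy
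$$1-\gamma\tilde t_s\ge(1-z_s')^2(1-y_s),\qquad1-2z_s'+q_st_s'^2\le(1-z_s')^2(1+y_s).$$
For the first inequality, note that $(1-z_s')^2-(1-\gamma\tilde t_s)$ equals $z_s'^2$ if $z_s\le1/2$ and is at most $\gamma^2/4$ otherwise. In both cases it is at most $\gamma z_s'/2$. The second inequality follows from $t_s'-z_s'\le\gamma/2$.

Since $\prod_s(1-z_s')^2=0.64$, we obtain
$$b(\gamma\tilde t)\le1-0.64\cdot0.978<\frac38,\qquad w(t')\le-0.6+0.64e^{0.022}<0.055 .$$
As $p\ge63/64$, (A.13) gives $\rho^2p+w(t')<1/7+0.055<0.198=0.99\,\tau'$.

This establishes (A.12). In all three cases,
$$\max\Big\{\frac\tau6,\frac{\tau^2}{3+2\tau}\Big\}\le\tau'\le\frac15,\qquad\rho^2\le\frac{\tau'}\tau<\frac14 .$$

*Step 2: comparison of the criteria.* Since $w\ge\tau^2$, we have $\beta(t)\le\delta(t)+p$. By (A.12), $\beta(t')\le\rho^2\beta(t)$, and so
$$\delta(t')\le\rho^2\delta(t)-1.01\,\tau' . \tag{A.14}$$
For $k\ge3$,
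$$\frac{\tau'}{1+\tau'/k}\ge\frac{3\tau'}{3+\tau'}\ge\frac{3\tau^2}{(3+\tau)^2}\ge\frac{k\tau^2}{(k+\tau)^2}.$$
Let $e=\Phi(t)-\min\Phi$, so that $0\le e\le\mathcal E(t)/R_0$. Substituting the last two displays into (A.11) gives
$$e\ge\Phi(t)-\Phi(t')\ge\Big\{\frac1{(1+\tau/k)^2}-\frac{\rho^2}{(1+\tau'/k)^2}\Big\}\delta(t)+\frac{0.01\,\tau'}{(1+\tau'/k)^2}.$$
The expression in braces lies in $[5/16,1]$, and the last term is at least $\tau/700$. Hence
$$\delta(t)\le3.2\,e-\tau/700 . \tag{A.15}$$
Let $g=\Gamma/R_0=-\min\delta$. By (A.14) and (A.15), $\tau\le6\tau'\le6(g+e)$. Both (A.15) and $\tau\le6(g+e)$ also hold at $t=0$.

*Step 3: conclusion.* Evaluating $\Phi$ at the oracle bandwidth gives $\min\Phi\le-g(1+1/k)^{-2}$. Since $\Phi(t)\ge-2\tau$, it follows that $\tau\ge9g/32-e/2$. Then (A.15) yields
$$\delta(t)\le4e-g/2500 .$$
From (A.11) we also have
$$\delta(t)\le\Phi(t)+\max\{\delta(t),0\}+\frac\tau k\le e-\Big(1-\frac2k\Big)g+4e+\frac{6(g+e)}k\le7e-\Big(1-\frac8k\Big)g .$$
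These two bounds prove Lemma 4.1.

By Proposition 3.2 and the lemma,
$$R_{CV}\le ER(\hat t)+\eta\Gamma\le R_0-(a_m-8\eta)\Gamma,$$
which is Theorem 4.1. Corollary 4.1 follows from $r\le\log_2J$ and $\Gamma>0$. ∎

### A.5. Proof of Theorem 4.2

Keep the notation of A.4, put $u=1-\tau$, and let
$$\psi(t)=\frac{\overline{CV}(t)}{m^2R_0}=\frac{k+\beta+w}{(k+\tau)^2}.$$
Since $\Gamma\le R_0$, Proposition 3.2 shows that, as $J\to\infty$,
$$E\psi(\hat t)-\min\psi\to0,\qquad R_{CV}/R_0-1-E\delta(\hat t)\to0 . \tag{A.16}$$
For binary regressors coded $\pm1$ and $\mu_x=\sqrt{A/m}\prod_sx_s$, we have $\beta=Ab^2$ and $b\ge1-u^2$. Consequently,
$$\delta\ge A(1-u^2)^2+u^2-1 . \tag{A.17}$$

*Two observations per cell.* Take $r\to\infty$ binary regressors and $A=4/3$. Using $w\ge(1-u)^2$,
$$(2-u)^2\Big(\psi-\frac56\Big)\ge\frac43u\Big(1-\frac{15}8u+u^3\Big)\ge\frac u{75}.$$
The last step holds because the cubic has minimum $1-\frac54\sqrt{5/8}>0.01$ on $[0,1]$. At $t=(1,\dots,1)$ we have $\psi\to5/6$. By (A.16), $Eu(\hat t)\to0$, and (A.17) gives $\liminf R_{CV}/R_0\ge4/3$.

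*Three observations per cell.* First consider 16 binary regressors and $A=1+\epsilon$, where $\epsilon=10^{-4}$. We show that $\delta>0$ at every minimizer of $\psi$. With $z_s=t_s/2$,
$$w-\tau^2=\prod_s\{(1-z_s)^2+z_s^2\}-u^2\ge u^2\sum_sz_s^2\ge\frac{u^2(1-u)^2}{16}.$$
Therefore
$$(3-u)^2\Big(\psi-\frac49\Big)\ge\epsilon(1-u^2)^2+u\phi(u),\qquad\phi(u)=\Big(u^3-\frac{13}9u+\frac23\Big)+\frac{u(1-u)^2}{16}. \tag{A.18}$$
The cubic in parentheses is convex on $[0,1]$. Its minimum, at $\sqrt{13/27}$, exceeds $-0.0016$, and it exceeds $0.005$ outside $[0.6,0.75]$. On that interval the second term of $\phi$ exceeds $0.0029$. Hence $\phi\ge10^{-3}$ on $[0,1]$.

At $t=(1,\dots,1)$, the quantity $u$ takes its smallest value $2^{-16}$, and the left side of (A.18) is at most $\epsilon+2^{-15}$. The same upper bound therefore holds at any minimizer of $\psi$, which gives
$$u\phi(u)\le2^{-15}+2\epsilon u^2 .$$
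This first implies $u\le0.04$. On that range $\phi\ge0.6$, so in fact $u\le10^{-4}$. By (A.17), $\delta\ge\epsilon/2$ at every minimizer.

Now add a seventeenth regressor with an even number $c\to\infty$ of levels, and add $c(-1)^{x_{17}}$ to $\mu_x$. This adds $3c^2t_{17}^2$ to $\beta$, and changes $\tau$ and $w$ by at most $2t_{17}$. By (A.16), $\hat t_{17}\to0$ in probability. By compactness, the other coordinates of $\hat t$ approach in probability the set of minimizers just studied. Since $\delta\ge-1$, we conclude that $\liminf E\delta(\hat t)\ge\epsilon/2$. ∎

### A.6. Proof of Theorem 5.1 and Corollary 5.1

The definitions of $\omega_x$ and $\varphi_x$ give
$$|\omega_x(t)-1|\le C/m,\qquad|\varphi_x(t)-2(B_t)_{xx}|\le C(B_t)_{xx}/m .$$
By (A.2) and (A.3), $\bar F(t)-\Delta(t)=O_*(J\ell/m)$. Apply this at $\hat t$ and at the oracle bandwidth, both of which satisfy $\nu\lesssim1$. For either criterion we obtain
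$$0\le E\Delta(\hat t)+\Gamma\le E\,\mathcal E(\hat t)+\Lambda^C\Gamma/m .$$
The theorem now follows from Proposition 3.2.

Under the condition of the corollary, $R_{SCV}\le R_0-\Gamma/2$ and
$$R_{CV}-R_0\le-\Gamma/2+C_1J^{-1/2}\Gamma^{3/4}.$$
The right side is negative if $\Gamma>16C_1^4J^{-2}$, and is at most $8C_1^4J^{-2}$ otherwise. It remains to divide by $R_0\ge J$. ∎

### A.7. Proof of Theorem 5.2

In this proof, all constants may depend on $m_+$ and $m_-$. Let $v_i=\pm1$ indicate the half that contains level $i$. Choose signs $u_i=\pm1$ that sum to zero within each half.

With $\bar m=(m_++m_-)/2$ we have $P_1n=P_2n=\bar m$. Hence $D_sf=\{\bar mf-P_s(nf)\}/n$. Put $D_\pm=(D_1\pm D_2)/2$. Then
$$D_-f=\frac{(P_2-P_1)(nf)}{2n},$$
and $D_-$ has zero diagonal. Define
$$f_0(i,j)=\frac{(u_i+u_j)v_iv_j}{c\,n_{ij}},\qquad f_1(i,j)=\frac{u_i+u_j}c .$$
Direct calculation gives
$$D_-f_0=0,\qquad D_+f_0=\frac{\bar mf_0}n,\qquad D_-f_1=\frac{\bar m(u_i-u_j)}{2c\,n_{ij}},\qquad D_-^2f_1=\frac{\bar m(u_i+u_j)}{4c\,n_{ij}} .$$
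The quantities $\|f_0\|$, $\|f_1\|$ and $\varrho=\|D_-f_1\|_\omega^2$ are positive and do not depend on $c$. Moreover,
$$\chi:=\langle D_+f_0,D_-^2f_1\rangle_\omega=\frac{\bar m^2}4\Big\{\frac1{(m_+-1)^2}-\frac1{(m_--1)^2}\Big\}\ne0 .$$

Take
$$\mu=Tf_0+\operatorname{sign}(\chi)\sqrt Tf_1 .$$
For $T\ge C_2J^2$ with $C_2$ large, $\theta_1$, $\theta_2$ and $\alpha=\|D_+\mu\|_\omega$ are all of order $T$. Thus $\ell\asymp J/T^2$ and $\Gamma\asymp J^2/T^2$. Under transposition of the table, $D_+\mu$ is symmetric and $D_-\mu$ is antisymmetric. They are therefore orthogonal in $\langle\cdot,\cdot\rangle_\omega$.

Write $t=\frac a2(1+y,1-y)$ with $a\ge0$ and $|y|\le1$, so that $L_t=a(D_++yD_-)$. Define
$$a_0=\alpha^{-2}\sum_x\omega_x(0)(D_+)_{xx}\hat\sigma_x^2,\qquad\zeta=\langle D_+f_0,D_-Z\rangle_\omega,$$
$$p(y)=2T^{-1}\langle D_+\mu,D_+Z\rangle_\omega+2y\zeta+y^2\varrho .$$
Then $a_0\lesssim\ell$, $Ea_0\asymp\ell$ and $\sup_{|y|\le1}|p(y)|\lesssim1$. Expansion (A.6) becomes
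$$F(t)=\alpha^2(a-a_0)^2-\alpha^2a_0^2+Ta^2p(y)+O_*\big(\ell^2(J+\sqrt T)\big).$$
Let $y_0$ be $-\zeta/\varrho$ truncated to $[-1,1]$. On this interval, $p(y)-p(y_0)\ge\varrho(y-y_0)^2$.

If $a_0\le1$, the point $(a_0,y_0)$ is feasible. Comparing it with the cross-validated point $(\hat a,\hat y)$ gives
$$T^2(\hat a-a_0)^2+T\hat a^2(\hat y-y_0)^2\lesssim T\ell|\hat a-a_0|+\ell^2(J+\sqrt T).$$
The first term on the right can be absorbed by Young's inequality. Since $\|D_+\mu\|\lesssim T$ and $\|D_-\mu\|\lesssim\sqrt T$, it follows that
$$\|L_{\hat t}\mu-a_0(D_++y_0D_-)\mu\|\lesssim\ell(\sqrt J+T^{1/4}). \tag{A.19}$$
If $a_0>1$, then $T\le Ta_0\lesssim1$. In that case (A.19) holds too, because its left side is always $\lesssim\ell T$.

The vector in (A.19) lies in the fixed plane spanned by $D_+\mu$ and $D_-\mu$. By normality, $a_0$ is independent of $Z$. Arguing as for (A.9),
$$E\langle Z,L_{\hat t}\mu\rangle=\operatorname{sign}(\chi)\sqrt T\,Ea_0\;E\big[y_0\langle Z,D_-f_1\rangle\big]+O\big(\ell(\sqrt J+T^{1/4})\big).$$
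The variables $\zeta$ and $\langle Z,D_-f_1\rangle$ are centered and jointly normal, with covariance $\chi$. Gaussian integration by parts gives
$$E\big[y_0\langle Z,D_-f_1\rangle\big]=-\frac\chi\varrho\,P(|\zeta|<\varrho).$$
The probability is bounded away from zero because $\zeta$ has bounded variance.

By (A.8) and $ER(\hat t)\ge R_0-\Gamma$, there is therefore a constant $C_3$ such that
$$R_{CV}-R_0\ge C_3^{-1}\ell\sqrt T-C_3\ell(J+T^{1/4}).$$
For $T\ge C_2J^2$ with $C_2$ large enough, the right side is at least $\ell\sqrt T/(2C_3)$. Finally, $\ell\sqrt T\asymp JT^{-3/2}\asymp J^{-1/2}\Gamma^{3/4}$. ∎
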